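# A Backward Induction Approach to Aligned Binary-Action Games with Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When past play alters the payoffs of a game, learning need not be a Markov chain on action profiles. Collins, Xu, and Brown showed that it can still be bounded by learning in a static game. Suppose that a binary-action history-dependent game is aligned with a static reference game, and that both are played from the same initial distribution under the same local and monotone asynchronous learning rule. Then every increasing function of a finite path has at least as large an expectation in the history-dependent game as in the static one. The original proof constructs and verifies an eight-case coupling. We give a short, self-contained proof under the same hypotheses that uses no coupling. It is a backward induction whose step is a single three-term identity.

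## I. Introduction

Agents often change the conditions under which they later act. Precautions against a disease lower its prevalence, and with it the incentive to take precautions. The value of security information exchanged among firms may depend on what they exchanged before. In such settings the current action profile does not determine the law of the next one, so Markov chain results on learning in games do not apply directly.

One remedy is to compare the game with a static one. Collins, Hines, Barboza, and Brown [2] did this for binary actions and log-linear learning, with a potential game as the reference. Collins, Xu, and Brown [1] extended the comparison to all local and monotone asynchronous rules. Their hypothesis, called *alignment*, says that action 1 pays at least as much as in the reference game, and action 0 at most as much, whenever the other agents' actions are at least as high. Their main theorem [1, Theorem 1] concludes that, from a common initial distribution, the reference game gives a lower bound on the expectation of every increasing function of a finite path.

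Both papers adapt a coupling method that Paarporn et al. [3] applied to epidemics. They sort unilateral deviations into six sets, establish three bijections among these sets, and define a one-step coupling by eight cases. They then verify its positivity and marginals, extend it to paths, and apply a formula from [3] for differences of expectations. These are the only proofs written for this model that we know of.

The comparison of stochastic processes has a much longer history. The general principle that ordered transition laws give ordered processes is developed by O'Brien [4] and by Kamae, Krengel, and O'Brien [5]. One could check the one-step hypothesis and quote [5], but the passage from one step to whole paths would then be left to that reference. One could also drive both games with shared uniform random numbers, as is customary for Glauber dynamics [6]. That route is short too, although it requires a joint process and an identification of its marginals, in addition to a one-step inequality and an induction.

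In this paper, we prove the theorem of [1] from the one-step inequality and an induction alone. We compare the expected final values of the two games, continued from two ordered histories. Their difference is an average of the same differences at longer ordered histories, so it is nonnegative. The argument involves only finite sums and quotes no earlier result.

The ingredients are classical. Induction on expected values is the basis of van Dijk's Markov reward approach [7], and our three weights are those of the usual comparison of two biased coins [3, Example 1]. The one-step inequality is Lemma 4 of [1], which we reprove. Our contribution is the simplification of the proof, and the theorem itself belongs to [1].

## II. Model

The model is that of [1], in slightly condensed notation.

### A. Game Formulation

The agents are $N=\{1,\dots,n\}$. Each chooses an action in $\{0,1\}$, so the set of action profiles is $A=\{0,1\}^n$. We write $(x,a_{-i})$ for the profile $a$ with agent $i$'s action replaced by $x$. A *history* of length $t\ge1$ is a sequence $\alpha=(\alpha^1,\dots,\alpha^t)\in\mathcal A_t:=A^t$, and $\alpha^{\le s}$ denotes its first $s$ entries.

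Profiles are ordered coordinatewise, and so are histories of equal length. A function $Z$ on $\mathcal A_T$ is *increasing* if $\alpha\ge\beta$ implies $Z(\alpha)\ge Z(\beta)$.

A *static game* $\hat g$ is given by a vector $\hat U$ of utility functions $\hat U_i:A\to\mathbb R$. A *history-dependent game* $g$ is given by one such vector $U^\alpha$ for every history $\alpha$.

**Definition 1 (aligned history-dependent game).** The game $g$ is *aligned* with the static reference game $\hat g$ if

$$
U_i^\alpha(1,\alpha^t_{-i})\ge \hat U_i(1,a_{-i})
\quad\text{and}\quad
U_i^\alpha(0,\alpha^t_{-i})\le \hat U_i(0,a_{-i})
\tag{1}
$$

for all $t\ge1$, $\alpha\in\mathcal A_t$, $i\in N$, and $a\in A$ with $\alpha^t_{-i}\ge a_{-i}$.

### B. Properties of Learning Rules

**Definition 2 (individual learning rule).** An *individual learning rule* $P_i$ assigns to each profile $a$ and utility vector $U$ a probability distribution $P_i(a,\cdot,U)$ supported on the two profiles $(0,a_{-i})$ and $(1,a_{-i})$. The rule is

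1. *local* if there is a function $f_i:\mathbb R^2\to[0,1]$ such that, for all $a$ and $U$,
$$P_i\big(a,(1,a_{-i}),U\big)=f_i\big(U_i(0,a_{-i}),\,U_i(1,a_{-i})\big);$$
2. *monotone* if, for all $a$, $U$, and $x\in\{0,1\}$, the probability $P_i(a,(x,a_{-i}),U)$ does not decrease when a constant $l\ge0$ is added to $U_i$ at every profile in which $i$ plays $x$.

**Definition 3 (asynchronous learning rule).** An *asynchronous learning rule* lets one uniformly chosen agent revise:

$$
P(a,a',U)=\frac1n\sum_{i\in N}P_i(a,a',U).
\tag{2}
$$

It is local and monotone if every $P_i$ is.

Given an initial distribution $\pi\in\Delta(A)$ and a horizon $T$, the laws of play on $\mathcal A_T$ in $g$ and $\hat g$ are

$$
P_\pi(\alpha)=\pi(\alpha^1)\prod_{t=1}^{T-1}P\big(\alpha^t,\alpha^{t+1},U^{\alpha^{\le t}}\big),
\qquad
\hat P_\pi(\alpha)=\pi(\alpha^1)\prod_{t=1}^{T-1}P\big(\alpha^t,\alpha^{t+1},\hat U\big).
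\tag{3}
$$

### C. Example Learning Rules

*Log-linear learning* at temperature $\tau>0$ has $f_i(u_0,u_1)=1/(1+e^{(u_0-u_1)/\tau})$. *Best response dynamics* has $f_i(u_0,u_1)=1$, $\tfrac12$, or $0$ according as $u_1$ is greater than, equal to, or less than $u_0$. In each case $f_i$ is a nondecreasing function of $u_1-u_0$, so both rules are local and monotone.

## III. Main Contribution

Our contribution is a short proof of the following theorem. It is stated in [1] for nonnegative integer-valued $Z$, a restriction that we do not need.

**Theorem 1 ([1, Theorem 1]).** *Let $g$ be a binary-action history-dependent game aligned with $\hat g$, and let $P$ be a local and monotone asynchronous learning rule. For every $\pi\in\Delta(A)$, every $T\ge1$, and every increasing $Z:\mathcal A_T\to\mathbb R$,*

$$
\mathbb E_{P_\pi}(Z)\ge\mathbb E_{\hat P_\pi}(Z).
$$

The proof is in Section V. We first record the consequences drawn in [1]. Taking $Z$ to be an indicator gives $P_\pi(\mathcal I)\ge\hat P_\pi(\mathcal I)$ for every upper set $\mathcal I\subseteq\mathcal A_T$. In particular, for the all-ones profile $\vec1$,

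$$
P_\pi(\alpha^T=\vec1)\ge\hat P_\pi(\alpha^T=\vec1).
\tag{4}
$$

**Corollary 1 ([1, Theorem 2]).** *Let $g$ be aligned with $\hat g$, and let $P$ be asynchronous best response. If $\vec1$ is a strict Nash equilibrium of $\hat g$, then for all $\pi$ and $T$,*

$$
P_\pi(\alpha^T=\vec1)\ge\hat P_\pi(\alpha^T=\vec1)\ge\pi(\vec1).
$$

*Proof.* The first inequality is (4). The second holds because best response in $\hat g$ never leaves a strict Nash equilibrium. ∎

Recall that $\phi:A\to\mathbb R$ is an *exact potential* for $\hat g$ if $\hat U_i(1,a_{-i})-\hat U_i(0,a_{-i})=\phi(1,a_{-i})-\phi(0,a_{-i})$ for all $i$ and $a$.

**Corollary 2 (cf. [1, Theorem 3]).** *Let $g$ be aligned with $\hat g$, and let $P$ be asynchronous log-linear learning. If $\hat g$ has an exact potential $\phi$ whose only maximizer is $\vec1$, then for every $\pi$,*

$$
\lim_{\tau\to0}\ \liminf_{T\to\infty}P_\pi(\alpha^T=\vec1)=1.
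$$

*Proof.* Let $\mu_\tau$ be the distribution on $A$ proportional to $e^{\phi(a)/\tau}$. In $\hat g$, a revising agent $i$ chooses $x$ with probability

$$
\frac{\mu_\tau(x,a_{-i})}{\mu_\tau(0,a_{-i})+\mu_\tau(1,a_{-i})}>0.
$$

The static chain is therefore irreducible, aperiodic, and reversible with respect to $\mu_\tau$. A finite irreducible aperiodic chain converges in law to its stationary distribution [6]. By (4), the lower limit in $T$ is at least $\mu_\tau(\vec1)$, which tends to $1$ as $\tau\to0$. ∎

The order of limits matters. Read literally, the definition of stability in [1, Eq. (10)] asks for one time threshold valid at all small temperatures, and this can fail. Let two agents both receive $2$ at $\vec1$, $1$ at $\vec0$, and $0$ elsewhere. This game is aligned with itself and satisfies the hypotheses of Corollary 2. Yet play started at $\vec0$ leaves it by time $T$ with probability at most $Te^{-1/\tau}$. This point does not affect Theorem 1.

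## IV. A Sample Application

In the threat intelligence game of [1], firms are the vertices of a graph, and action 1 means sharing information. Firm $i$ has neighbor set $\mathcal N_i$, sharing cost $c_i$, and utility

$$
U_i^\alpha(a)=a_i\Big(-c_i+\sum_{j\in\mathcal N_i}a_jv_j(\alpha)\Big),
$$

where the values $v_j(\alpha)$ depend arbitrarily on the history, subject to $v_j(\alpha)\ge\underline v\ge0$.

Define $\hat g$ by replacing each $v_j(\alpha)$ with $\underline v$. Action 0 pays nothing in either game, and $\alpha^t_jv_j(\alpha)\ge a_j\underline v$ whenever $\alpha^t_j\ge a_j$, so (1) holds. The number of exchanges up to time $T$, namely $\sum_{t\le T}\sum_{\{i,j\}}\alpha_i^t\alpha_j^t$ with the inner sum over edges, is increasing. By Theorem 1, under any local and monotone asynchronous rule, its expectation in $g$ is at least its expectation in $\hat g$ from the same initial distribution.

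## V. Proving the Comparison Inequality

Throughout this section, $g$ is aligned with $\hat g$, and $P$ is a local and monotone asynchronous rule.

### A. Notation Required for the Proof

For $\alpha\in\mathcal A_t$, let $\alpha[i,x]\in\mathcal A_{t+1}$ be $\alpha$ followed by the profile $(x,\alpha^t_{-i})$. This is the history that results when agent $i$ revises and chooses $x$. For histories of equal length,

$$
\alpha\ge\beta\ \text{ and }\ x\ge y\quad\Longrightarrow\quad\alpha[i,x]\ge\beta[i,y].
\tag{5}
$$

For $\alpha,\beta\in\mathcal A_t$, the probabilities that a revising agent $i$ chooses 1, in $g$ after $\alpha$ and in $\hat g$ after $\beta$, are

$$
p_i(\alpha)=f_i\big(U^\alpha_i(0,\alpha^t_{-i}),\,U^\alpha_i(1,\alpha^t_{-i})\big),
\qquad
q_i(\beta)=f_i\big(\hat U_i(0,\beta^t_{-i}),\,\hat U_i(1,\beta^t_{-i})\big).
$$

### B. The One-Step Inequality

**Lemma 1.** *If $\alpha\ge\beta$, then $p_i(\alpha)\ge q_i(\beta)$ for every $i\in N$.*

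*Proof.* Given $(u_0,u_1)\in\mathbb R^2$, apply monotonicity to a utility vector with $U_i(a)=u_{a_i}$. The case $x=1$ shows that $f_i$ is nondecreasing in $u_1$. The case $x=0$ shows that $1-f_i$ is nondecreasing in $u_0$. By (1), the first argument of $f_i$ in $p_i(\alpha)$ is at most that in $q_i(\beta)$, and the second is at least that in $q_i(\beta)$. ∎

### C. Proof of Theorem 1

Let $V(\alpha)$ and $\hat V(\beta)$ be the expected values of $Z$ when play continues until time $T$, in $g$ from $\alpha$ and in $\hat g$ from $\beta$. That is, $V=\hat V=Z$ on $\mathcal A_T$, and on shorter histories

$$
\begin{aligned}
V(\alpha)&=\frac1n\sum_{i\in N}\Big(p_i\,V(\alpha[i,1])+(1-p_i)\,V(\alpha[i,0])\Big),\\
\hat V(\beta)&=\frac1n\sum_{i\in N}\Big(q_i\,\hat V(\beta[i,1])+(1-q_i)\,\hat V(\beta[i,0])\Big),
\end{aligned}
$$

where $p_i=p_i(\alpha)$ and $q_i=q_i(\beta)$. We show by backward induction on $t$ that

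$$
D(\alpha,\beta):=V(\alpha)-\hat V(\beta)\ge0
\qquad\text{whenever }\alpha\ge\beta\text{ in }\mathcal A_t .
$$

For $t=T$, this says that $Z$ is increasing. For $t<T$, subtracting the two recursions gives

$$
\begin{aligned}
D(\alpha,\beta)=\frac1n\sum_{i\in N}\Big(\;&q_i\,D(\alpha[i,1],\beta[i,1])\\
&+(p_i-q_i)\,D(\alpha[i,1],\beta[i,0])\\
&+(1-p_i)\,D(\alpha[i,0],\beta[i,0])\Big),
\end{aligned}
\tag{6}
$$

since $q_i+(p_i-q_i)=p_i$ and $(p_i-q_i)+(1-p_i)=1-q_i$. The three weights are nonnegative by Lemma 1. The three values of $D$ are nonnegative by (5) and the induction hypothesis. This completes the induction.

Finally, taking $t=1$ and using (2) and (3),

$$
\mathbb E_{P_\pi}(Z)-\mathbb E_{\hat P_\pi}(Z)=\sum_{a\in A}\pi(a)\,D(a,a)\ge0. \qquad\blacksquare
$$

### D. Relation to the Monotone Coupling

The proof is complete without a coupling, but the one in [1, Theorems 4 and 5] can be read off from (6). Start with $\alpha=\beta=(a)$, where $a$ has law $\pi$. At each step choose $i$ uniformly, and pass to $(\alpha[i,x],\beta[i,y])$, where $(x,y)$ is $(1,1)$, $(1,0)$, or $(0,0)$ with probability $q_i$, $p_i-q_i$, or $1-p_i$, respectively.

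The histories stay ordered by (5), so Lemma 1 keeps these probabilities nonnegative. Given $i$ and both histories, $x=1$ has probability $p_i(\alpha)$ and $y=1$ has probability $q_i(\beta)$. The marginals are therefore $P_\pi$ and $\hat P_\pi$. Shared uniform random numbers produce this same coupling.

This also explains the case analysis in [1], where transitions are classified by which profile *changes*. The revising agent has three possible pairs of old actions and three possible pairs of new ones. Of the nine combinations, six change a profile and give six cases. The other three merge into a seventh case, and the eighth covers impossible transitions. Indexing by the action *chosen* removes these distinctions, because a local rule ignores the agent's old action.

## VI. Conclusion

For aligned binary-action games under local and monotone asynchronous learning, the comparison theorem of [1] follows from one inequality between choice probabilities and the identity (6). The payoffs enter only through Lemma 1. A natural next question is which payoff conditions give a similar one-step comparison when agents have more than two actions.
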